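# The Memory Cost of Removing Gradient Variation from Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic regret of the Generalized Gradient Tracking (GGT) framework of Sharma and Rajawat is bounded by the path length of the optimum plus the variation of the local gradients at the optimum. The second term can grow linearly even when the global objective never changes. We determine the memory needed to remove it, or to replace it by $p$-th order differences, allowing arbitrary fixed one-hop weights and auxiliary variables of any dimension. On every connected graph, the least total state dimension is $\Theta\big(d\sum_{r=0}^{\min\{p,R\}}N(r)\big)$. Here $d$ is the dimension, $R$ is the radius, and $N(r)$ is the largest number of disjoint balls of radius $r$. On a ring of $n$ nodes, removing the term takes exactly $\frac13+\frac15+\dots+\frac1{2\lfloor n/2\rfloor-1}$ auxiliary vectors per node, up to rounding. Hence, in high dimension, GGT itself can be tuned to remove the term on a ring if and only if $n\le15$. Order $p$ costs $\frac12\ln p+O(1)$ vectors per node on long rings in high dimension, whereas identical nodes with scalar weights need at least $p$.

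## I. Introduction

A network that learns from streaming data faces two kinds of change. The global optimum may move, or the data may shift among the nodes while the global objective stays the same. A centralized learner is affected only by the first. Gradient tracking is affected by both, and its regret bounds contain a gradient variation term next to the path length [1]–[3].

Zhang, Ravier, Tarokh and Zavlanos asked whether this term can be removed for their algorithm, and gave numerical evidence that it cannot [2]. The GGT framework of Sharma and Rajawat [1] makes the question much broader. Its weights are arbitrary $d\times d$ blocks that may differ from edge to edge. Because tuning all of them appeared intractable, the optimized variant (oGGT) in [1] tunes four scalars. What the full framework can achieve was left open.

In this work, we show that the obstacle is memory. Local changes cancel exactly only if gradients of the same round are added together, so gradients that arrive early must be stored until the others catch up. We prove that this storage is needed separately at every distance scale, and that no linear encoding can share it between scales. Matching constructions then give the optimal memory on every graph up to a constant factor, and on rings exactly. The optimal ring algorithm mixes the coordinates of the gradients. It therefore uses the matrix weights that GGT permits but that none of its named variants employ.

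Sec. II states the problem and reviews earlier work. Sec. III defines the algorithm class and gives the constructions. Sec. IV establishes the bounds and their consequences for GGT. Sec. V evaluates them on small rings, and Sec. VI concludes.

*Notations:* The ball of radius $r$ around node $i$ is $B(i,r)$. The largest number of pairwise disjoint balls of radius $r$ is $N(r)$, so $N(0)=n$. The radius of the graph is $R=\min_i\max_j\operatorname{dist}(i,j)\le n/2$. The unit delay is $w$, that is, $(wu)^k=u^{k-1}$. For a polynomial $P$ with matrix coefficients, $\|P\|_1$ is the sum of their operator norms. Finally,
$$\sigma_q=\sum_{r=1}^q\frac1{2r+1}=\tfrac12\ln q+O(1).$$

## II. Problem Formulation

We use the setting of [1]. A connected undirected graph has $n\ge2$ nodes. In round $k\ge1$, node $i$ plays $x_i^k\in\mathbb R^d$ and then observes $\nabla_i^k=\nabla f_i^k(x_i^k)$. Let $x^{k,\star}$ minimize $f^k=\frac1n\sum_if_i^k$, and put $\nabla_i^{k,\star}=\nabla f_i^k(x^{k,\star})$. Stacking over the nodes gives $x^k$, $\nabla^k$ and $\nabla^{k,\star}$. The dynamic regret is
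$$\mathrm{Reg}^K=\frac1n\sum_{i=1}^n\sum_{k=1}^K\big(f^k(x_i^k)-f^k(x^{k,\star})\big).$$
The squared path length and the gradient variation of order $p$ are
$$C_{K,2}=\sum_{k=2}^K\|x^{k,\star}-x^{k-1,\star}\|^2,\qquad D_K^{[p]}=\sum_{k=p+1}^K\big\|\big((1-w)^p\nabla^\star\big)^k\big\|^2,$$
and we set $D_K^{[\infty]}=0$.

An algorithm has **order** $p\in\{1,2,\dots,\infty\}$ if there is a constant $a$ such that every loss sequence satisfying Assumption A1 of Sec. IV has
$$\mathrm{Reg}^K\le c+a\big(C_{K,2}+D_K^{[p]}\big)\quad\text{for all }K.\tag{1}$$
The finite constant $c$ may depend on the sequence. Since $D_K^{[p+1]}\le4D_K^{[p]}$, a higher order is a stronger guarantee. If the local gradients oscillate at a low frequency $\omega$ while the optimum stays fixed, order $p$ gives regret $O(\omega^{2p})$ per round. Order $\infty$ means that the gradient term is absent.

### A. Review of decentralized online learning algorithms

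Regret bounds with a first-order gradient variation term were obtained in [2], [3]. In [1], $D_K^{[1]}$ is called $D_{K,2}$, and GGT is shown to have order 1 whenever a certain semidefinite program is feasible. Eshraghi and Liang [4] obtain a bound in terms of the path length alone, using multiple consensus steps per round on a compact domain.

Higher orders are familiar in dynamic average consensus, where cascading $p$ estimators handles polynomial inputs of degree below $p$ [5], [6]. Van Scoy and Lessard [7] characterize such estimators through the zeros of a transfer function at $z=1$, and our Lemma 4 is the analogous statement for regret. Internal models have also been used for distributed online optimization [8]. The cascades keep a number of vectors per node that grows linearly in $p$. Table I compares the regret guarantees.

**Table I. Guarantees on a ring of $n$ nodes, for large $d$**

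| Algorithm | Regret | Auxiliary vectors per node | Matching lower bound |
|---|---|---|---|
| GGT, oGGT [1] | $O(1+C_{K,2}+D_K^{[1]})$ | $1$ | none given |
| This work | $O(1+C_{K,2}+D_K^{[p]})$ | $\frac12\ln\min\{p,n\}+O(1)$ | up to the additive constant |
| This work | $O(1+C_{K,2})$ | $\sigma_{\lfloor n/2\rfloor-1}$ | exact |

### B. Review of memory bounds and coding

The closest memory bound for gradient tracking that we know of is due to Zhang [9]. It concerns a one-time conversion of the tracker state on a path, and involves a single distance scale. We know of no earlier bound on the memory needed for a regret guarantee of the form (1).

Our proofs borrow several ideas. The ring inequality in Lemma 6 is the subspace form of the sliding-window bound for multilevel diversity coding of Jiang, Marukala and Liu [10]. Hierarchies of nets, and sums of packing numbers, appear in the work of Charikar et al. on zero-skew clock trees [11], where signals are routed along a tree without coding. Lemma 1 applies the algebraic multicast argument of Koetter and Médard [12] with the edges reversed. Lemma 2 uses a systolic filter [13], and Lemma 3 uses perturbed iterates [14].

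## III. Unified Algorithm

Node $i$ holds its action $x_i$ and an auxiliary variable $s_i\in\mathbb R^{m_i}$. We consider all algorithms of the form
$$\begin{aligned}x^k&=H_1x^{k-1}+H_2s^{k-1},\\ s^k&=H_3x^{k-1}+H_4s^{k-1}+H_5(\theta\nabla^{k-1}-\nabla^k),\end{aligned}\tag{2}$$
with $\theta\in\{0,1\}$. Each real matrix $H_\ell$ is *one-hop*, meaning that its $(i,j)$ block vanishes when $\operatorname{dist}(i,j)>1$. The matrices may depend arbitrarily on the graph and the problem parameters.

GGT is the case $\theta=1$, $m_i=d$. Its three remaining matrices serve only to constrain the initialization. The case $\theta=0$, $H_1=H_3=0$ is a general one-hop state-space system.

The **memory** of (2) is $M=\sum_im_i$. We write $M_p$ for the least memory of an algorithm of order $p$. Our lower bounds allow any initial values $x^0,s^0,\nabla^0$, even ones that depend on all the losses. In our constructions, all signals are zero for $k\le0$.

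Each construction computes a filtered sum of gradients and descends along it:
$$g=\sum_iP_i(w)\nabla_i,\qquad y^{k+1}=y^k-\frac\eta n\,g^k.\tag{3}$$
Every coordinate of $y$ is kept in the action of one node, its *owner*. Every other node copies that coordinate from the previous action of a neighbor closer to the owner. Owners are within distance $R$ of all nodes, so
$$\text{each coordinate of }x_i\text{ is that of }y,\text{ delayed by a fixed number of rounds in }[0,R].\tag{4}$$
Thus auxiliary memory is needed only to compute $g$.

### A. A coded algorithm for rings

Consider a ring with $n\ge4$, so that $R=\lfloor n/2\rfloor$. We arrange scalar *cells* in layers.

- Layer $0$ consists of the $d$ gradient coordinates at each node.
- For $1\le r\le R-1$, layer $r$ has $c_r=\lceil d/(2r+1)\rceil$ cells at each node.
- Layer $R$ consists of the $d$ coordinates of $g$, placed at their owners, with at most $\lceil d/n\rceil$ per node.

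**Lemma 1.** There are one-hop matrices $W_r$, mapping layer $r-1$ to layer $r$, such that $W_R\cdots W_1=[I_d\ \cdots\ I_d]$.

The proof is in Appendix A. Only layers $1,\dots,R-1$ are stored, and they are updated by
$$s_{[1]}^k=W_1\nabla^k,\qquad s_{[r]}^k=W_rs_{[r-1]}^{k-1},\qquad g^k=W_Rs_{[R-1]}^k.\tag{5}$$
Together with (3), this is of the form (2) with $\theta=0$, and $P_i=w^{R-2}I$.

The same actions can be produced with $\theta=1$ and the same memory. Feed $\nabla^k-\nabla^{k-1}$ into (5), and let the owners use
$$y^{k+1}=2y^k-y^{k-1}-\frac\eta nW_Rs_{[R-1]}^k.\tag{6}$$
This is the first difference of (3). Each owner reads its coordinate of $y^{k-1}$ from the current action of a neighbor. Round 1 then serves as the initialization round of GGT.

### B. A multiscale algorithm for general graphs

Take $\theta=0$, and call a block of $d$ auxiliary cells a *register*. The algorithm is assembled from stages of the following kind.

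**Lemma 2.** Let the balls $B(v,\rho)$, $v\in S$, be disjoint, where $0\le\rho\le R$. Suppose that each $v\in S$ has a register $u_v$ and a scalar polynomial $F_v$ of degree at most $4\rho+2$. Let $S'$ be a nonempty set of nodes, and put $\delta_v=\operatorname{dist}(v,S')$. Then each $v$ can be assigned to a nearest $v'\in S'$ so that $v'$ obtains
$$u'_{v'}=\sum_{v\text{ assigned to }v'}w^{\delta_v+2}F_v(w)u_v.$$
This takes at most five new registers per node, and at most $(4\rho+4)|S|+\min\{n,\sum_v(\delta_v+1)\}$ in total.

The proof is in Appendix B. Given $p$, put $q=\min\{p,R\}$ and $\rho_j=2^j-1$. Let $J$ be the largest index with $\rho_J\le q$, so that $q\le2\rho_J$. Let $S_j$ be the set of centers of $N(\rho_j)$ disjoint balls of radius $\rho_j$. By maximality, every node is within $2\rho_{j+1}=4\rho_j+2$ of $S_{j+1}$.

**Algorithm 1.**

1. Each node $i\in S_0$ stores $\nabla_i$ in a register.
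2. For $j=0,\dots,J-1$, connect $S_j$ to $S_{j+1}$ by a stage with $F_v=w^{4\rho_j+2-\delta_v}$.
3. Connect $S_J$ to a center $o$ of the graph by a stage in which $F_v$ is the remainder of $w^{R-\delta_v}$ modulo $(1-w)^p$. For $p=\infty$, take $F_v=w^{R-\delta_v}$.
4. The output is $g$, and $o$ owns all coordinates of $y$.

All stages run in every round. Step 2 delays every gradient by exactly $4\rho_J$ rounds, and the filters of Step 3 have degree at most $q$. Hence, with $\tau=4\rho_J+R+2\le5R+2$,
$$P_i\equiv w^\tau I\pmod{(1-w)^p}\quad\text{for all }i,\tag{7}$$
with equality when $p=\infty$.

## IV. Regret Rate Analysis

### A. Assumptions

**A1.** Each $f_i^k$ is convex and $L$-smooth, and each $f^k$ is $\mu$-strongly convex.

No bound on the gradients or on their increments is assumed. The lower bounds use (1) only on the *test instances*
$$f_i^k(x)=\frac\mu2\|x\|^2+\cos(\omega k)\,h_i^{\mathsf T}x,\qquad 0<\omega<\pi.\tag{8}$$
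These have condition number one and satisfy the bounded-variation assumptions of [1]. We write $\bar h=\frac1n\sum_ih_i$. If $\bar h=0$, the global objective is the same in every round.

### B. Compact Form

On a test instance, $\nabla^k=\mu x^k+\cos(\omega k)h$. The transfer function from the forcing term to the actions is
$$T(z)=(\theta-z)\begin{bmatrix}I&0\end{bmatrix}A(z)^{-1}\begin{bmatrix}0\\H_5\end{bmatrix},\qquad A(z)=\begin{bmatrix}zI-H_1&-H_2\\-H_3-\mu(\theta-z)H_5&zI-H_4\end{bmatrix}.$$
The coefficient of $z$ in $A(z)$ is invertible, so $\det A\not\equiv0$. Let $Q(z)$ be the Schur complement of $zI-H_4$ in $A(z)$. Then
$$T=(\theta-z)Q^{-1}\Phi,\qquad\Phi(z)=H_2(zI-H_4)^{-1}H_5.\tag{9}$$
We denote the $nd\times d$ block columns of $T$ by $T_1,\dots,T_n$.

### C. Preliminary Results

The first result bounds the regret of the constructions.

**Lemma 3.** Suppose that A1, (3) and (4) hold, and that $P_i=I+(1-w)U_i$ for matrix polynomials $U_i$. Put
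$$\Gamma=\max_i\|U_i\|_1+R\max_i\|P_i\|_1,\qquad\epsilon=\frac1n\sum_iP_i(w)\nabla_i^\star.$$
If $0<\eta\le1/(8L\Gamma)$, then
$$\mathrm{Reg}^K\le\frac{38}\mu\left(\frac{\|x^{1,\star}\|^2+C_{K,2}}{\eta^2}+\sum_{k=1}^K\|\epsilon^k\|^2\right).$$
In particular, (7) implies order $p$.

The proof is in Appendix C. In the other direction, a regret guarantee constrains the transfer function.

**Lemma 4.** Let $\zeta=e^{\mathrm i\omega}$. If $\det A(\zeta)\ne0$, then on the instance (8),
$$\liminf_{K\to\infty}\frac{\mathrm{Reg}^K}K\ge\frac\mu{4n}\Big\|T(\zeta)h+\frac1\mu\mathbf 1\otimes\bar h\Big\|^2.\tag{10}$$
If the algorithm has order $p$, then $T$ has no pole at $z=1$ and
$$T_j(1)=-\frac1{\mu n}\mathbf 1\otimes I_d\quad\text{for all }j.\tag{11}$$
Moreover, each $T_i-T_j$ vanishes to order at least $p$ at $z=1$, and is identically zero if $p=\infty$.

The proof is in Appendix D. We next turn these conditions into a statement about storage.

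Assign to each node $i$ a finite-dimensional subspace $V_i$ of some real vector space, and write $V(B)=\sum_{i\in B}V_i$. Call the assignment a **$q$-level code** if there are subspaces $\{0\}=X_0\subset X_1\subset\dots\subset X_q$ with
$$\dim X_r=rd,\qquad X_r\subset V(B(i,r))\quad\text{for all }i\text{ and }1\le r\le q.$$
Its *size* is $\sum_i\dim V_i$. The following lemma is the key step.

**Lemma 5.** Suppose that an algorithm with memory $M$ satisfies (11).

(a) If $T_1=\dots=T_n$ and $R\ge2$, there is an $(R-1)$-level code of size at most $M$.

(b) If the $T_j$ agree to order $p<\infty$ at $z=1$, and $q=\min\{p,R\}$, there is a $q$-level code of size at most $M+nd+qd$.

*Proof.* (a) By (9), the block columns of $\Phi$ all equal one matrix $\phi(z)$. By (11), $\phi$ has rank $d$ over the field $\mathbb R(z)$.

The coefficient of $z^{-t}$ in $\Phi$ is $H_2H_4^{t-1}H_5$. Its $(i,j)$ block vanishes when $\operatorname{dist}(i,j)>t+1$. Every $i$ has some $j$ at distance at least $R$, and the blocks in row $i$ are all equal. Therefore
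$$H_2H_4^{t-1}H_5=0\qquad(1\le t\le R-2).$$
Put $Y=H_2(zI-H_4)^{-1}$. Since $zY=H_2+YH_4$, induction gives
$$z^t\Phi=YH_4^tH_5\qquad(0\le t\le R-2).\tag{12}$$

Let $V_i$ be the real span of the $m_i$ columns of $Y$ that belong to node $i$. Let $X_r$ be the real span of the columns of $\phi,z\phi,\dots,z^{r-1}\phi$. The rank of $\phi$ gives $\dim X_r=rd$. Block column $i$ of $H_4^tH_5$ is supported on $B(i,t+1)$. Hence block column $i$ of (12) shows that $X_r\subset V(B(i,r))$ for $r\le R-1$.

(b) Fix a node $o$, and let $E$ extract $x_o$ from $x$. Define
$$[Y\ \ Z]=(\theta-z)[E\ \ 0]A(z)^{-1}.$$
Then $ET=ZH_5$, and multiplying the definition by $A(z)$ gives
$$zZ=YH_2+ZH_4,\qquad zY=YH_1+ZH_3+(\theta-z)(\mu ET+E).\tag{13}$$

We work in $\mathbb R(z)^d$ modulo the vectors that vanish to order at least $p$ at $z=1$. Multiplication by $z$ is well defined on this quotient, and $Y$ and $Z$ are allowed to have poles. All blocks of $ET$ are congruent to one matrix $\gamma(z)$, with $\gamma(1)$ invertible.

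Let $X_r$ be the span of the columns of $\gamma,z\gamma,\dots,z^{r-1}\gamma$. If $u(z)$ is a polynomial vector of degree below $p$ and $\gamma u\equiv0$, then $u$ vanishes to order $p$ at $1$, so $u=0$. Thus $\dim X_r=rd$ for $r\le p$.

Let $V_i$ be the span of the $d+m_i$ columns of $[Y\ Z]$ that belong to node $i$. Since $ET=ZH_5$, the space $X_1$ is contained in the span of the columns of $Z$ belonging to $B(i,1)$. The first identity in (13) then gives $X_2\subset V(B(i,2))$. The two identities together give
$$zV_j\subset V(B(j,1))+X_2\qquad(j\ne o).$$
Now $X_{r+1}=X_1+zX_r$. By induction on $r$, we obtain $X_r\subset V(B(i,r))$ whenever $o\notin B(i,r)$. Replacing $V_o$ by $V_o+X_q$ handles the remaining balls and adds at most $qd$ to the size. ∎

A single level can be stored cheaply: on a ring, level $r$ alone needs only about $d/(2r+1)$ dimensions per node. The next result shows that the costs of the levels add up.

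**Lemma 6.** Every $q$-level code has size at least $\frac d{20}\sum_{r=2}^qN(r)$. On a ring, its size is at least $nd\,\sigma_q$.

The proof is in Appendix E.

### D. Regret and Memory Analysis

We can now state the main results. The first concerns the total state dimension $nd+M$.

**Theorem 1.** For every connected graph, every $d\ge1$ and every $p\in\{1,2,\dots,\infty\}$, with $q=\min\{p,R\}$,
$$\frac d{32}\sum_{r=0}^qN(r)\ \le\ nd+M_p\ \le\ 16\,d\sum_{r=0}^qN(r).$$
Algorithm 1 meets the upper bound with at most $6+5\log_2(q+1)$ registers at any node. For $p=\infty$, its regret is
$$O\Big(\frac{L^2R^2}\mu\big(\|x^{1,\star}\|^2+C_{K,2}\big)\Big),\tag{14}$$
with an absolute implied constant.

*Proof.* Order $\infty$ implies order $R$, so for the lower bound we may take $p$ finite. Lemmas 4, 5(b) and 6 give
$$d\sum_{r=2}^qN(r)\le20(M+nd+qd).$$
Since $N(0)+N(1)\le2n$ and $q\le n/2$, it follows that $d\sum_{r=0}^qN(r)\le32(nd+M)$.

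Algorithm 1 has order $p$ by (7) and Lemma 3. By Lemma 2, its number of registers is at most
$$2n+\sum_{j=0}^J2^{j+3}N(\rho_j)\le10n+16\sum_{r=1}^qN(r).$$
Here we used $2^{j-1}N(\rho_j)\le\sum_{r=2^{j-1}}^{2^j-1}N(r)$ for $j\ge1$. Each node holds at most $1+5(J+1)$ registers. For $p=\infty$ we have $\epsilon=0$ and $\Gamma=\tau+R\le8R$, so $\eta=1/(64LR)$ gives (14). ∎

Paths and rings have $N(r)=\Theta(n/r)$ for $1\le r\le R$. On them, removing the gradient term takes $\Theta(\log n)$ vectors per node. Square tori have $N(r)=O(n/r^2)$ in this range, and need only $O(1)$ vectors per node on average. A ring of length $\ell$ and an $\ell\times\ell$ torus have diameters of the same order, and likewise spectral gaps. Neither quantity therefore determines the memory per node.

On rings, we obtain the sharp constant.

**Theorem 2.** On a ring with $n\ge4$ nodes and $R=\lfloor n/2\rfloor$,
$$n\sum_{r=1}^{R-1}\frac d{2r+1}\ \le\ M_\infty\ \le\ n\sum_{r=1}^{R-1}\Big\lceil\frac d{2r+1}\Big\rceil.\tag{15}$$
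The upper bound is met with regret (14). The two bounds coincide when $3,5,\dots,2R-1$ all divide $d$. For every $p$, with $q=\min\{p,R\}$,
$$\sigma_q-\frac32\ \le\ \frac{M_p}{nd}\ \le\ \sigma_q+5+\frac{3q}d.\tag{16}$$

*Proof.* The lower bound in (15) follows from Lemmas 4, 5(a) and 6. The upper bound follows from (5) and Lemma 3, with $\epsilon=0$ and $\Gamma=2R-2$. The lower bound in (16) follows from Lemmas 4, 5(b) and 6, using $q\le n/2$. For $p\ge R$, the upper bound in (16) follows from (15).

Suppose that $p=q<R$. Keep layers $1,\dots,q$ of (5), which occupy at most $nd\sigma_q+nq$ cells. Let $S$ be the set of centers of $N(q)\le n/(2q+1)$ disjoint balls of radius $q$. Relay each cell of layer $q$ to a nearest center through exactly $2q$ further cells, waiting in place when necessary. This takes $2qnc_q\le nd+2nq$ cells.

Each center multiplies the cells it receives by the corresponding columns of $W_R\cdots W_{q+1}$, and stores the sum in a register. By Lemma 1, this register is
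$$u_v=w^{3q}\sum_iG_{vi}\nabla_i,\qquad\text{where }\sum_vG_{vi}=I.$$
Now apply Steps 3 and 4 of Algorithm 1 to $S$. The resulting filters satisfy (7) with $\tau=3q+R+2$, so the algorithm has order $p$. It uses at most $(4q+5)|S|+n\le4n$ registers in addition to the cells counted above. Adding the three counts gives (16). ∎

### E. Limits of Optimized GGT

GGT has one auxiliary vector per node. Theorem 2 therefore determines on which rings tuning all its matrices can remove the gradient term.

**Corollary 1.** Consider GGT on a ring of $n$ nodes.

(a) If $4\le n\le15$ and $d\ge134$, some choice of its matrices has regret $O(1+C_{K,2})$ under A1.

(b) If $n\ge16$, no choice has order $\infty$, whatever the dimension. Every choice of order 1 has regret $\Omega(K)$ on a test instance whose global objective is $\frac\mu2\|x\|^2$ in every round.

*Proof.* We have
$$\sigma_6=\frac{43024}{45045}<1<\frac{46027}{45045}=\sigma_7.$$
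For $n\le15$, the version (6) of the ring algorithm uses at most $d\sigma_6+6\le d$ cells per node. Padding with zeros makes it an instance of GGT.

For $n\ge16$, order 1 implies (11). Since $M=nd<nd\,\sigma_{R-1}$, Lemmas 5(a) and 6 show that the $T_j$ are not all equal. Hence $T(z)h\not\equiv0$ for some $h$ with $\bar h=0$. By (10), the regret is linear for all but finitely many $\omega$. ∎

The logarithmic memory of Theorem 2 cannot be reached by identical nodes with scalar weights.

**Proposition 1.** On a ring, suppose that $m_i=md$ and that the $(i,j)$ block of each $H_\ell$ has the form $A_{\ell,j-i}\otimes I_d$, with indices modulo $n$. Then order $p$ requires $m\ge\min\{p,(n-3)/2\}$.

*Proof.* Let $\lambda^n=1$. On the Fourier mode $(\lambda^i)_i$, the matrix $H_\ell$ acts as $H_\ell(\lambda)=A_{\ell,-1}\lambda^{-1}+A_{\ell,0}+A_{\ell,1}\lambda$. By (9), $T$ acts as the scalar
$$\frac{(\theta-z)\,\nu(z,\lambda)}{\det A(z,\lambda)},\qquad\nu=H_2(\lambda)\operatorname{adj}\big(zI-H_4(\lambda)\big)H_5(\lambda).$$
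The numerator has degree at most $m$ in $z$. If $p>m$, Lemma 4 forces $\nu(\cdot,\lambda)=0$ at the $n-1$ roots of unity other than $1$. The exponents of $\lambda$ in $\nu$ lie in $[-m-1,m+1]$. If also $n-1>2m+2$, then $\nu\equiv0$, which contradicts (11). ∎

In particular, on rings with $n\ge6$ and circulant mixing matrices, no variant in [1, Table II], including oGGT, has order 2. For these variants, the first differences in the bound of [1] cannot be replaced even by second differences.

*Remark (scope).* Weights that vary with any fixed period still need $\Omega(\log n)$ vectors per node to reach order $\infty$ on rings; see Appendix F. Some restriction on time variation is necessary. With a counter of period $\Theta(R)$, the nodes can hold a common point, sum one snapshot of their gradients along a tree, and broadcast one gradient step per period. This uses $O(1)$ vectors per node, and the actions depend only on the global objectives. Such schemes lie outside the framework of [1].

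## V. Numerical Illustration

Table II lists the optimal memory in (15) when the divisibility condition holds. The entries are evaluations of the formula; no simulation is involved.

**Table II. Auxiliary vectors per node needed to remove the gradient term on a ring**

| $n$ | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 12, 13 | 14, 15 | 16, 17 |
|---|---|---|---|---|---|---|---|
| $M_\infty/(nd)$ | 0.333 | 0.533 | 0.676 | 0.787 | 0.878 | 0.955 | 1.022 |

The smallest case shows how the code works. Let $n=4$ and $d=3$, let node $c$ own coordinate $c$, and take
$$W_2=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\end{bmatrix}.$$
Any three columns form a basis of $\mathbb R^3$. Node $j$ expands its gradient in the columns indexed by $B(j,1)$ and sends each coefficient to the corresponding node. Every node stores the sum of the coefficients it receives. Then $W_2s^k=\sum_j\nabla_j^k$. One scalar per node thus suffices for three-dimensional gradients, and Theorem 2 shows that four scalars in total are necessary.

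## VI. Conclusion

We determined the memory with which a linear time-invariant decentralized algorithm can weaken or remove the gradient variation term in its dynamic regret. Up to a constant factor, the answer is a sum of packing numbers on every graph. On rings it is a harmonic sum, which in high dimension places the limit of GGT at fifteen nodes.

The constructions require knowledge of the graph, and we have not controlled the numerical conditioning of the coded weights. The lower bounds show that the gradient term must be present, but do not bound its coefficient from below uniformly over all weights. That question remains open, as does the sharp constant in (15) for $d=1$.

## Appendix A. Proof of Lemma 1

Treat the permitted entries of the $W_r$ as variables, and write $W_R\cdots W_1=[G_1\ \cdots\ G_n]$. We show that each $\det G_j$ is a nonzero polynomial. Some real choice of the entries then makes every $G_j$ invertible. Multiplying block column $j$ of $W_1$ on the right by $G_j^{-1}$ preserves its support and proves the lemma.

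Label the ring by consecutive integers in $[-R,R]$, with $j$ labeled $0$. Set $c_0=d$. Suppose that $d$ distinct cells of layer $r\ge1$ have been selected at nodes in $[-r,r]$, starting with all of layer $R$. Each node holds at most $c_{r-1}$ of them. We claim that they can be matched to distinct cells of layer $r-1$, at distance at most one, at nodes in $[-r+1,r-1]$.

To check Hall's condition, take a subset of the selected cells, occupying a node set $S$. Let $S'$ consist of the labels in $[-r+1,r-1]$ that differ by at most one from a label in $S$.

- If $S'$ is the whole interval, it holds $(2r-1)c_{r-1}\ge d$ cells.
- Otherwise, choose a label $u$ in the interval but outside $S'$. Moving each label of $S$ one step toward $u$ is an injection into $S'$. So $S'$ holds at least $|S|c_{r-1}$ cells.

In both cases Hall's condition holds. Repeating the matching down to $r=1$ yields $d$ disjoint paths from the gradient coordinates of node $j$ to layer $R$. Give their edges weight one and all other edges weight zero. Then $G_j$ is a permutation matrix. ∎

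## Appendix B. Proof of Lemma 2

Since $\rho\le R$, a shortest path of length $\rho$ starts at each $v\in S$. List each of its nodes twice, obtaining positions $t=0,\dots,2\rho+1$. Write $F_v=\sum_j\alpha_jw^j$. At position $t$, place registers $a_t$ and $b_t$ with
$$a_0=u_v,\qquad a_t=wa_{t-1},\qquad b_t=w(b_{t+1}+\alpha_{2t}a_t+\alpha_{2t+1}a_{t+1}).$$
Registers beyond the last position are read as zero. Then $a_t=w^tu_v$ and $b_0=wF_v(w)u_v$. These paths lie in disjoint balls. They use at most four registers per node, and at most $4\rho+4$ for each $v$.

Next take a shortest-path forest rooted at $S'$. Give one more register to each node on a forest path from $S$ to $S'$. It stores the sum of the previous contents of its children's registers, plus the previous content of $b_0$ if the node is in $S$. The signal $b_0$ of $v$ reaches its root with delay $\delta_v+1$. This uses at most $\min\{n,\sum_v(\delta_v+1)\}$ registers. A root that receives nothing has output zero and needs no register. ∎

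## Appendix C. Proof of Lemma 3

For a signal $u$, put $|u|^2=\sum_{k=1}^K\|u^k\|^2$, so that $|P(w)u|\le\|P\|_1|u|$. Define
$$\xi_i=\nabla_i-\nabla_i^\star,\qquad\bar\xi=\frac1n\sum_i\xi_i=\frac1n\sum_i\nabla_i,\qquad v=y+\frac\eta n\,w\sum_iU_i(w)\xi_i.$$
Then (3) becomes
$$v^1=0,\qquad v^{k+1}=v^k-\eta(\bar\xi^k+\epsilon^k).\tag{17}$$
Let
$$F=\sum_{k=1}^K\big(f^k(v^k)-f^k(x^{k,\star})\big),\quad\Xi^2=\frac1n\sum_i|\xi_i|^2,\quad\Delta=\max_i|x_i-v|,\quad\Omega=\sqrt{2LF}+|\epsilon|.$$

We first bound $\Delta$ and $\Xi$. By (4), $|x_i-y|\le R|(1-w)y|$. Together with (3) and the definition of $v$, this gives $\Delta\le\eta\Gamma(\Xi+|\epsilon|)$. Convexity, smoothness and $\sum_i\nabla_i^{k,\star}=0$ give
$$\frac1n\sum_i\|\nabla f_i^k(v^k)-\nabla_i^{k,\star}\|^2\le2L\big(f^k(v^k)-f^k(x^{k,\star})\big),$$
so $\Xi\le L\Delta+\sqrt{2LF}$. Since $\eta L\Gamma\le1/8$, we obtain
$$L\Delta\le\Omega/7,\qquad\Xi+|\epsilon|\le8\Omega/7.\tag{18}$$

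Put $e^k=v^k-x^{k,\star}$ and $b^k=x^{k,\star}-x^{k-1,\star}$, with $x^{0,\star}=0$. We have
$$\|e^k\|^2\le\|v^k-x^{k-1,\star}\|^2+2\|e^k\|\|b^k\|.$$
Expanding $\|v^{k+1}-x^{k,\star}\|^2$ by (17) and telescoping therefore gives
$$2\eta\sum_k\langle\bar\xi^k,e^k\rangle\le2|e||b|+2\eta|e||\epsilon|+\eta^2(\Xi+|\epsilon|)^2.$$
Convexity and smoothness also give
$$\langle\nabla_i^k,e^k\rangle\ge f_i^k(v^k)-f_i^k(x^{k,\star})-\frac L2\|x_i^k-v^k\|^2.$$
Hence $\sum_k\langle\bar\xi^k,e^k\rangle\ge F-L\Delta^2/2$.

Let $\beta=|b|/\eta+|\epsilon|$. We use (18), $\eta\le1/(8L)$, $|e|^2\le2F/\mu$ and $\Omega^2\le4LF+2\beta^2$ to get
$$F\le|e|\beta+\frac{9\Omega^2}{98L}\le\Big(\frac F4+\frac{2\beta^2}\mu\Big)+\Big(\frac F2+\frac{\beta^2}{4\mu}\Big).$$
Thus $F\le9\beta^2/\mu$. By smoothness,
$$f^k(x_i^k)-f^k(x^{k,\star})\le2\big(f^k(v^k)-f^k(x^{k,\star})\big)+L\|x_i^k-v^k\|^2.$$
It follows that $\mathrm{Reg}^K\le2F+L\Delta^2\le19\beta^2/\mu$. Since $|b|^2=\|x^{1,\star}\|^2+C_{K,2}$, this proves the bound.

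Under (7), write $P_i=w^\tau I+Q_i(w)(1-w)^p$. The common term $w^\tau I$ contributes nothing to $\epsilon$. Hence $|\epsilon|^2\le\frac1n\max_i\|Q_i\|_1^2\,(c'+D_K^{[p]})$, where $c'$ depends only on the first $p$ rounds. For $p=\infty$, we have $\epsilon=0$. ∎

## Appendix D. Proof of Lemma 4

On the instance (8),
$$x^{k,\star}=-\cos(\omega k)\bar h/\mu,\qquad\nabla^{k,\star}=\cos(\omega k)(h-\mathbf 1\otimes\bar h).$$
The regret is $\frac\mu{2n}\sum_k\|e^k\|^2$, where $e^k=x^k-\mathbf 1\otimes x^{k,\star}$.

From round 1 onward, $(x^k,s^k)$ obeys a linear recursion with constant coefficients and sinusoidal forcing. Put $u=T(\zeta)h+\mathbf 1\otimes\bar h/\mu$. For any initial values and all large $k$,
$$e^k=\operatorname{Re}(\zeta^ku)+\sum_\lambda\lambda^k\pi_\lambda(k).$$
Here $\lambda$ ranges over the nonzero roots of $\det A$, which exclude $\zeta^{\pm1}$, and the $\pi_\lambda$ are polynomial vectors.

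If a term of the sum is unbounded, a fixed finite combination of shifts of $e$ isolates it, so the mean square of $e$ tends to infinity. Otherwise, $e$ is a trigonometric sum plus a decaying term. Distinct frequencies are orthogonal in the mean, so its limiting mean square is at least $\|u\|^2/2$. This proves (10).

On these instances,
$$C_{K,2}\le K\omega^2\|\bar h\|^2/\mu^2,\qquad D_K^{[p]}\le K\omega^{2p}\|h\|^2\quad(p<\infty).$$
Compare (1) with (10), and let $\omega\to0$. For every $h$ we get $u\to0$. Since $T$ is rational, it has no pole at $1$ and satisfies (11). When $\bar h=0$, we get $T(\zeta)h=O(\omega^p)$, or $T(\zeta)h=0$ if $p=\infty$. Taking $h$ supported on two nodes, with $h_i=-h_j$, proves the claim about $T_i-T_j$. ∎

## Appendix E. Proof of Lemma 6

Write $\dim(V\mid X)=\dim(V+X)-\dim X$. If $X_r\subset V$ and $r'<r$, then
$$\dim(V\mid X_{r'})=(r-r')d+\dim(V\mid X_r).\tag{19}$$

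*Rings.* Following [10], define, with indices modulo $n$,
$$a_\ell(X)=\frac1n\sum_i\dim(V_{i+1}+\dots+V_{i+\ell}\mid X).$$
Submodularity of dimension gives $a_{\ell+1}+a_{\ell-1}\le2a_\ell$. As $a_0=0$, the ratio $a_\ell/\ell$ is nonincreasing. By (19),
$$\frac{a_{2r-1}(X_{r-1})}{2r-1}\ge\frac{a_{2r+1}(X_{r-1})}{2r+1}=\frac d{2r+1}+\frac{a_{2r+1}(X_r)}{2r+1}.$$
Summing over $r=1,\dots,q$ gives $\frac1n\sum_i\dim V_i\ge d\sigma_q$.

*General graphs.* Put $r_0=0$ and $r_j=10^{j-1}$ for $j\ge1$. We build successively coarser partitions $\mathcal C_j$ of the nodes, starting from the singletons $\mathcal C_0$. For $j\ge1$, the partition $\mathcal C_j$ will have $N(2r_j)$ parts. Each part will contain a ball of radius $r_j$ and have diameter at most $r_{j+1}$ in the graph metric.

Suppose that the parts of $\mathcal C_{j-1}$ have diameter at most $r_j$. Choose $N(2r_j)$ centers whose balls of radius $2r_j$ are disjoint. Attach each part to a nearest center, and merge the parts attached to the same center. A part that meets $B(c,r_j)$ lies inside $B(c,2r_j)$, so it is attached to $c$. The new part of $c$ therefore contains $B(c,r_j)$. Every node is within $4r_j$ of some center, so this new part lies in $B(c,5r_j)$ and has diameter at most $10r_j$, as required.

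For $r_j\le q$, put $\Psi_j=\sum_{C\in\mathcal C_j}\dim(V(C)\mid X_{r_j})$. Then $\Psi_0$ is the size of the code. Subadditivity and (19) give
$$\Psi_{j-1}-\Psi_j\ge(r_j-r_{j-1})\,d\,N(2r_j)\ge\frac d{20}\sum_{2r_j\le r<2r_{j+1}}N(r).$$
The last step holds because $r_j-r_{j-1}\ge0.9\,r_j$, while the sum has $18r_j$ terms, each at most $N(2r_j)$. These ranges of $r$ cover $2,\dots,q$. Summing over $j$ completes the proof. ∎

## Appendix F. Periodic Weights

Suppose that the matrices in (2) have period $\Pi$ and that the algorithm has order $\infty$. Hold each loss in (8) fixed for one period. Let $u^t$ collect $(x,s,\nabla)$ at the end of period $t$, and let $\hat x^t$ be the first action in that period. Then
$$\hat x^t=\mathcal Cu^{t-1},\qquad u^t=\mathcal Au^{t-1}+\mathcal Bh\cos(\omega t),$$
where $\mathcal C$ is one-hop and $\mathcal A,\mathcal B$ reach at most $2\Pi$ hops.

Substitute $h\cos(\omega t)=\hat\nabla^t-\mu\,\mathcal Cu^{t-1}$, where $\hat\nabla^t$ is the gradient at $\hat x^t$. The result is an algorithm of the form (2), with memory $M+2nd$, on the graph that joins nodes at distance at most $2\Pi+1$. Its regret is at most that of the original algorithm, and the path length is unchanged. It therefore has order $\infty$ on the test instances, which is all that the lower bound of Theorem 1 uses. For a ring with $n\ge2\Pi$, that bound gives
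$$M+3nd=\Omega\Big(\frac{nd}\Pi\log\frac n\Pi\Big).\qquad∎$$
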